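# The approximation threshold for the condition number of a convex quadratic program

Claude

*Autonomous unpublished manuscript*

**Abstract** Zolezzi's condition number of a convex program is the Lipschitz modulus, in the $l_1$ norm, of the primal-dual solution under canonical perturbations. The problem of computing it is considered. Let $N$ be the total number of variables and constraints. For well-conditioned convex programs with $C^2$ data, it is shown that inverting two Kuhn–Tucker matrices gives the condition number within the factor $1+\sqrt{N/3}$. Approximation within the factor $\sqrt{N/3}$ is proved to be NP-hard, already for strictly convex quadratic programs with independent constraints and known solution. This reduction uses large coefficients. A second one shows that the exponent $1/2$ cannot be lowered, unless P = NP, even for sign constraints and small integer data. For the other $l_r$ norms the threshold is found up to a constant factor.

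**Keywords** Convex programming · Condition number · Lipschitz modulus · Hardness of approximation

**Mathematics Subject Classification** 90C31 · 90C20 · 90C60

## 1 Introduction

Let $Q$ be the convex program of minimizing $f(x)$, $x\in R^n$, under the constraints $g_i(x)\le 0$, $i=1,\dots,q$. Its canonical perturbation $Q(p)$, where $p=(a,b)$, is

$$\text{minimize } f(x)-a^Tx\quad\text{subject to}\quad g_1(x)\le b_1,\dots,g_q(x)\le b_q .$$

Zolezzi [16] defines $\operatorname{cond}Q$ as the Lipschitz modulus at $p=0$ of the pair formed by the minimizer and the multiplier of $Q(p)$. Parameters and solutions are measured in the $l_1$ norm of $R^N$, $N=n+q$. In [16–18] condition numbers of this kind are compared with a distance to ill-conditioning. Here we ask how accurately $\operatorname{cond}Q$ can be computed, once $Q$ has been solved and is known to be well-conditioned.

For smooth data and under strict complementarity, $\operatorname{cond}Q$ is the largest absolute column sum of an inverse Kuhn–Tucker matrix. If $d$ active constraints have zero multiplier, it is a maximum over $2^d$ such matrices. An obvious estimate uses only two of them, obtained by dropping all these constraints or keeping them all. We prove that this estimate is correct within the factor $1+\sqrt{N/3}$. Our main result is that, unless P = NP, no polynomial algorithm achieves the factor $\sqrt{N/3}$, even for quadratic programs. Thus the best possible factor is determined up to an additive error of one. The number 3 comes from the interplay of convexity, the primal-dual form of the definition, and the $l_1$ norm.

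The piecewise smooth behavior of the solution is classical, see [7, 9, 12]. A point-based formula for the Lipschitz modulus of the minimizer of a convex quadratic program is obtained in [3], and sensitivity bounds without strict complementarity in [13]. Related constants for linear complementarity problems are studied in [4, 5], with a closed formula for symmetric positive definite matrices in the Euclidean norm.

The closest hardness results known to us are the following. Recognizing P-matrices is co-NP-complete [6], so for general complementarity problems even the finiteness of such constants is hard to decide. The condition number of absolute value equations is NP-hard to compute [15]. The Vavasis–Ye measure of a matrix is NP-hard to approximate even within exponential factors [14], by an argument based on [10]. Our setting differs because finiteness is decided by linear algebra and a polynomial factor is attainable, so that there is a threshold to locate. We know of no earlier hardness result for $\operatorname{cond}Q$.

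The setting is fixed in Section 2 and illustrated in Section 3. The main results are stated in Section 4. Section 5 treats other norms, the constant of [16] defined through the Kojima function, and the error bound constant of [4]. All proofs are in Section 6.

## 2 Problem statement and assumptions

We write $|\cdot|$ for the $l_1$ norm and for the induced matrix norm, which is the largest absolute column sum. The Euclidean and spectral norms are written $\|\cdot\|$. The vector of ones is $\mathbf 1$, the unit vectors are $e_i$, and $\preceq$ is the semidefinite order.

The data $f,g_1,\dots,g_q$ are defined on an open ball $B\subset R^n$. A solution of $Q(p)$ is a pair $(x,u)$ formed by a minimizer and a multiplier. As in [16], $Q$ is *well-conditioned* if $Q(p)$ has exactly one solution $s(p)$ for all small $p$ and

$$\operatorname{cond}Q=\limsup_{p',p''\to0}\frac{|s(p'')-s(p')|}{|p''-p'|}\tag{1}$$

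is finite. All small perturbations are allowed, that is, the parameter set $\Omega$ of [16] is a neighborhood of 0.

Given a solution $(\bar x,\bar u)$ of $Q$, put

$$I_+=\{i:\bar u_i>0\},\qquad I_0=\{i:g_i(\bar x)=0=\bar u_i\},\qquad H=\nabla^2f(\bar x)+\sum_i\bar u_i\nabla^2g_i(\bar x).$$

Our assumptions are as follows.

(A1) $f,g_1,\dots,g_q$ are convex and of class $C^2$ on $B$;

(A2) $Q$ has a solution $(\bar x,\bar u)$, and the gradients $\nabla g_i(\bar x)$, $i\in I_+\cup I_0$, are linearly independent;

(A3) $H$ is positive definite on $\{x:\nabla g_i(\bar x)^Tx=0,\ i\in I_+\}$.

Under (A1), $Q$ is well-conditioned if and only if (A2) and (A3) hold, see [12, Th. 4.1] and [7].

For $J\subset I_0$ let $A_J$ have the rows $\nabla g_i(\bar x)^T$, $i\in I_+\cup J$. By (A2) and (A3) the matrix

$$M_J=\begin{pmatrix}H&A_J^T\\A_J&0\end{pmatrix}$$

is nonsingular. Let $R_J$ be the symmetric $N\times N$ matrix obtained from $M_J^{-1}$ by inserting zero rows and columns for the remaining constraints. Then (Lemma 1)

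$$\operatorname{cond}Q=\max\{|R_J|:J\subset I_0\}.\tag{2}$$

The estimate described in the introduction is

$$\kappa(Q)=\max\{|R_\emptyset|,\ |R_{I_0}|\}.$$

In statements about complexity, a *quadratic program* has a convex quadratic objective and affine constraints, with rational coefficients written in binary. The ball $B$ is then any ball containing the minimizer. An algorithm *approximates $\operatorname{cond}Q$ within the factor $\rho$* if, for well-conditioned $Q$, it returns a number $t$ with $t\le\operatorname{cond}Q\le\rho t$.

## 3 Examples

(1) If at most one active constraint has zero multiplier, then $\operatorname{cond}Q=\kappa(Q)$ by (2).

(2) Two such constraints can already produce a large gap. Let $k=j^2$, $x=(x_0,\dots,x_k)$ and

$$f(x)=\tfrac12\|x\|^2,\qquad g_{1,2}(x)=jx_0\pm(x_1+\dots+x_k).$$

The two gradients are orthogonal, and the upper left block of $R_J$ is the orthogonal projection onto $\ker A_J$. Direct computation gives $\kappa(Q)\le2$. However, the first column of $R_{\{1\}}$ contains the entry $1/2$ and $k$ entries $-1/(2j)$. Hence $\operatorname{cond}Q\ge(1+j)/2$.

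(3) For a symmetric $n\times n$ matrix $H\succeq I$, let $Q_H$ be the problem of minimizing $\frac12x^THx$ subject to $x\le0$. Here $I_0=\{1,\dots,n\}$. If $F$ is the complement of $J$, then $(x,u)=R_J(a,b)$ is given by

$$x_J=b_J,\qquad x_F=H_{FF}^{-1}(a_F-H_{FJ}b_J),\qquad u=a-Hx .$$

Let $\beta(H)$ be the largest among 1 and the numbers $|H_{FF}^{-1}|$, $F\neq\emptyset$. Then $|x|\le2\beta(H)|H||p|$ and $|u|\le3\beta(H)|H|^2|p|$. Taking $b=0$ for the lower bound, we get

$$\beta(H)\le\operatorname{cond}Q_H\le5|H|^2\beta(H).\tag{3}$$

## 4 Main results

We begin with the accuracy of the two-matrix estimate.

**Theorem 1** *If $Q$ fulfills (A1), (A2) and (A3), then*

$$\kappa(Q)\le\operatorname{cond}Q\le\Big(1+\sqrt{N/3}\Big)\kappa(Q).\tag{4}$$

Both ends of (4) are nearly attained, and it is hard to tell which one occurs. We use the NP-complete problem PARTITION [8]: given positive integers $c_1,\dots,c_m$, decide whether some signed sum $\pm c_1\pm\dots\pm c_m$ vanishes.

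**Theorem 2** *From an instance of PARTITION one can construct in polynomial time a quadratic program $Q$, with strictly convex objective, linearly independent constraints and minimizer 0, such that $\kappa(Q)\le1+1/N$ and*

$$\operatorname{cond}Q\ge\sqrt{N/3}+\tfrac14\quad\text{if some signed sum vanishes},$$

$$\operatorname{cond}Q\le1+1/N\quad\text{otherwise}.$$

*Moreover $N>100$ and $N>m$.*

The solution of a well-conditioned quadratic program can be found exactly in polynomial time [11], hence so can $\kappa(Q)$. Also $(1+1/N)\sqrt{N/3}<\sqrt{N/3}+1/4$ when $N>100$. Theorems 1 and 2 therefore answer our question.

**Threshold theorem** *The condition number of well-conditioned quadratic programs can be approximated in polynomial time within the factor $1+\sqrt{N/3}$. Approximating it within the factor $\sqrt{N/3}$ is NP-hard.*

The coefficients in Theorem 2 have polynomial length but exponential magnitude. The next result shows that the exponent $1/2$ is not caused by bad scaling.

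**Theorem 3** *Fix $\varepsilon\in(0,1/4)$. Given a symmetric integer $n\times n$ matrix $H$ with $H\succeq I$ and $|H|\le n^\varepsilon$, it is NP-hard to distinguish between*

$$\operatorname{cond}Q_H\le n^{\varepsilon}\qquad\text{and}\qquad\operatorname{cond}Q_H\ge n^{1/2-\varepsilon}.$$

*Remarks* (1) Theorem 2 shows, with no complexity assumption, that the coefficient $1/\sqrt3$ in (4) is optimal.

(2) The programs in Theorems 2 and 3 have Lipschitz gradients, Slater points and unique perturbed solutions. Thus they satisfy the standing hypotheses of [16].

## 5 Extension to other norms and constants

For $1\le r\le\infty$, let $\operatorname{cond}_rQ$ be defined by (1) with the $l_r$ norm, and put $\delta=|1/r-1/2|$.

**Theorem 4** *If $Q$ fulfills (A1), (A2) and (A3), then*

$$\operatorname{cond}_2Q=\max\{\|R_\emptyset\|,\|R_{I_0}\|\},\qquad\operatorname{cond}_2Q\le\operatorname{cond}_rQ\le N^\delta\operatorname{cond}_2Q .$$

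*Hence, for well-conditioned quadratic programs and each fixed $\varepsilon>0$, $\operatorname{cond}_rQ$ can be approximated in polynomial time within the factor $(1+\varepsilon)N^\delta$. For each fixed $r\ne2$, approximation within the factor $\max\{1,N^\delta/\sqrt3\}$ is NP-hard.*

The upper estimate for the distance to ill-conditioning in [16] requires a bound for

$$\omega_0(Q)=\max\{|A^{-1}|:A\in\partial K\},$$

where $\partial K$ is Clarke's Jacobian of the Kojima function at the critical point. For $Q_H$ this point is 0, and

$$K(x,y)=(Hx+y^+,\ x-y^-),\qquad y^+=\max\{y,0\},\quad y^-=\min\{y,0\}.$$

The constant in the $l_\infty$ error bound of [4] for the linear complementarity problem with matrix $H$ is

$$\chi(H)=\max\{\|(I-D+DH)^{-1}\|_\infty:\ D\text{ diagonal},\ 0\preceq D\preceq I\}.$$

**Corollary 1** *Theorem 3 remains true with $\omega_0(Q_H)$ or $\chi(H)$ in place of $\operatorname{cond}Q_H$.*

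## 6 Auxiliary results and proofs

The first lemma is standard (compare [3, 9]). We include a proof for completeness.

**Lemma 1** *Under (A1), (A2) and (A3), formula (2) holds. The same is true for any norm on $R^N$ and its induced matrix norm.*

*Proof* For $J\subset I_0$ consider the system

$$\nabla f(x)+\sum_iu_i\nabla g_i(x)=a,\qquad g_i(x)=b_i\ \ (i\in I_+\cup J),\qquad u_i=0\ \ (i\notin I_+\cup J).$$

By the implicit function theorem it has a locally unique $C^1$ solution $s_J(p)$ near $(\bar x,\bar u)$, and $Ds_J(0)=R_J$. For small $p$ we have $s(p)=s_J(p)$ with $J=\{i\in I_0:u_i(p)>0\}$. Therefore, at almost every point of a segment near 0, the derivative of the Lipschitz map $s$ along the segment agrees with that of some $s_J$. Integration gives the inequality $\le$ in (2).

Conversely, fix $J$ and a small $t>0$. Define $p_t$ by $a=t\sum_{i\in J}\nabla g_i(\bar x)$ and $b=t\sum_{i\in I_0\setminus J}e_i$. Then $s_J(p_t)=(\bar x,\bar u+t\sum_{i\in J}e_i)$. At this point the multipliers indexed by $I_+\cup J$ are positive, and the other constraints of $Q(p_t)$ are inactive. Hence $s=s_J$ near $p_t$. Letting $t\to0$ we obtain $\operatorname{cond}Q\ge|R_J|$. □

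**Lemma 2** *Under (A1), (A2) and (A3), for every $J\subset I_0$ and $p=(a,b)$,*

$$p^TR_Jp=\max\{2a^Tx-x^THx:\ \nabla g_i(\bar x)^Tx=b_i,\ i\in I_+\cup J\}.\tag{5}$$

*Consequently $R_{I_0}\preceq R_J\preceq R_\emptyset$, and*

$$R_J=\begin{pmatrix}P_J&C_J\\C_J^T&-S_J\end{pmatrix}\qquad\text{with }P_J\succeq0,\ S_J\succeq0,$$

*where the diagonal blocks have orders $n$ and $q$.*

*Proof* Let $(x,u)=R_Jp$. The equations defining $(x,u)$ are the optimality conditions of the concave problem in (5), whose value is therefore $a^Tx+b^Tu$. Enlarging $J$ shrinks the feasible set, which gives the ordering. If $b=0$ then $x=0$ is feasible, so $P_J\succeq0$. If $a=0$ the objective is nonpositive because $H\succeq0$, so $S_J\succeq0$. □

*Proof of Theorem 1* The first inequality follows from (2). Write $\kappa=\kappa(Q)$, and use the superscripts 0 and 1 for $J=\emptyset$ and $J=I_0$. Given $J$, put

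$$\Delta=R^0-R^1,\qquad X=R_J-\tfrac12(R^0+R^1).$$

By Lemma 2, $-\Delta/2\preceq X\preceq\Delta/2$. For vectors $v,e$ and $t>0$, apply this to $tv\pm e/t$ and subtract. We get $4v^TXe\le t^2v^T\Delta v+t^{-2}e^T\Delta e$, whence

$$v^TXe\le\tfrac12\sqrt{(v^T\Delta v)(e^T\Delta e)}.\tag{6}$$

The diagonal blocks of $\Delta$ satisfy $P^0-P^1\preceq P^0$ and $S^1-S^0\preceq S^1$. Thus $e_i^T\Delta e_i\le\kappa$ for every $i$.

Now let $v=(v',v'')\in\{-1,1\}^n\times\{-1,1\}^q$, and set

$$t_1=v'^T(P^0-P^1)v',\qquad t_2=v'^T(C^0-C^1)v'',\qquad t_3=v''^T(S^1-S^0)v''.$$

Let $\Sigma(\cdot)$ be the sum of the absolute values of the entries of a matrix. Then

$$t_1+t_2+t_3\le\big[\Sigma(P^0)+\Sigma(C^0)\big]+\big[\Sigma(C^1)+\Sigma(S^1)\big]\le n\kappa+q\kappa,$$

because the first bracket sums the first $n$ columns of $R^0$ and the second sums the last $q$ columns of $R^1$. Testing $\Delta\succeq0$ on $(v',-v'')$ gives $t_1-2t_2+t_3\ge0$. Therefore

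$$v^T\Delta v=t_1+2t_2+t_3=\tfrac43(t_1+t_2+t_3)-\tfrac13(t_1-2t_2+t_3)\le\tfrac43N\kappa .$$

Maximizing (6) over $v$ and $e=e_i$, we find $|X|\le\kappa\sqrt{N/3}$. Since $|R_J|\le\kappa+|X|$, (4) follows. □

For Theorem 2 we need a quadratic form in which two variables are strongly coupled only when the active set solves a PARTITION instance. Magnifying the gap between a zero and a nonzero integer is in the spirit of [10, 14].

Let $0<\eta\le1$. Let $c_1,\dots,c_m\ge1$ be such that every nonzero signed sum has absolute value at least $4/\eta$. Put $\tau=\eta^2/(1+\sum c_i^2)$. For $\xi\in R^2$, $w\in R^m$ and $v=(v^+,v^-)\in R^{2m}$ define

$$\Phi(\xi,w,v)=\sum_{i=1}^m\Big[\tau w_i^2+\frac{(w_i-\xi_1-v_i^+)^2+(w_i+\xi_1-v_i^-)^2}{\tau}\Big]+\frac1\tau\Big(\xi_2-\xi_1-\sum_{i=1}^mc_iw_i\Big)^2 .$$

For a set $J$ of pairs $(i,\pm)$, let $\Phi_J(\xi)$ be the minimum of $\Phi$ over $w$ and $v$, subject to $v_i^\pm=0$ for $(i,\pm)\in J$. Let

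$$G_J=\begin{pmatrix}\varphi_1&\theta\\\theta&\varphi_2\end{pmatrix}$$

be the inverse of the matrix of the form $\|\xi\|^2+\Phi_J(\xi)$. Call $J$ *balanced* if it contains exactly one sign for each $i$ and the corresponding signed sum of the $c_i$ vanishes.

**Lemma 3** *We have $\varphi_1,\varphi_2\in[0,1]$. If $J$ is balanced, then $\varphi_1\ge\theta\ge1/2-\eta$. Otherwise $|\theta|\le\eta$.*

*Proof* The first claim holds because $0\preceq G_J\preceq I$. After minimization in $v$, the $i$th bracket becomes $d_i(w_i-\sigma_i\xi_1)^2+h_i\xi_1^2$, with the following values.

| signs of $i$ in $J$ | $d_i$ | $\sigma_i$ | $h_i$ |
|---|---|---|---|
| none | $\tau$ | $0$ | $0$ |
| only $\pm$ | $\tau+1/\tau$ | $\pm1/(1+\tau^2)$ | $\tau/(1+\tau^2)$ |
| both | $\tau+2/\tau$ | $0$ | $2/\tau$ |

Minimization in $w$, by the Cauchy–Schwarz inequality, gives $\Phi_J(\xi)=h\xi_1^2+\rho(\xi_2-\mu\xi_1)^2$, where

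$$h=\sum h_i,\qquad\mu=1+\sum c_i\sigma_i,\qquad\frac1\rho=\tau+\sum\frac{c_i^2}{d_i}.$$

Hence

$$\theta=\frac{\rho\mu}{(1+h)(1+\rho)+\rho\mu^2},\qquad\varphi_1=\frac{1+\rho}{(1+h)(1+\rho)+\rho\mu^2}.$$

By the arithmetic-geometric mean inequality,

$$4\theta^2\le\frac{\rho}{(1+h)(1+\rho)}.$$

If some $i$ has no sign in $J$, then $\rho\le\tau$. If some $i$ has both signs, then $h\ge2/\tau$. In either case $|\theta|\le\sqrt\tau\le\eta$.

Suppose now that each $i$ has exactly one sign. If $J$ is not balanced, then $|\mu|\ge2/\eta-1\ge1/\eta$, and $|\theta|\le1/|\mu|\le\eta$. If $J$ is balanced, then $\mu=1$, $h\le m\tau\le\eta^2$ and $1/\rho\le\eta^2$. Thus

$$\varphi_1\ge\theta\ge\frac1{1+(1+\eta^2)^2}\ge\frac12-\eta.\qquad\square$$

*Proof of Theorem 2* Given an instance with $m$ integers, put

$$j=3m,\qquad k=6j^2,\qquad\alpha=\frac1{3j},\qquad N=2k+5m+2,\qquad\eta=N^{-2}.$$

Then $N\ge115$. Multiply the integers by $4/\eta$, and form $\Phi$ as above. Let $\Pi=\mathbf 1\mathbf 1^T/k$, of order $k$. We have

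$$|\Pi|=1,\qquad\alpha^2\mathbf 1\mathbf 1^T=\tfrac23\Pi,\qquad 2k\alpha=4j .$$

*Step 1: the program.* The variables are $\xi,w,v$ and $z\in R^k$. Define the linear map $y=y(\xi_2,z)\in R^k$ by

$$z=\alpha\xi_2\mathbf 1-\tfrac13(\Pi+\eta I)y .\tag{7}$$

Consider the problem of minimizing

$$\tfrac12\Big[\xi_1^2+(\xi_2-\alpha\mathbf 1^Ty)^2+\eta\|y\|^2+\Phi(\xi,w,v)\Big]-\mathbf 1^Ty$$

subject to $y\le0$ and $v\le0$. It has $k+3m+2$ variables and $k+2m$ constraints, $N$ in all.

Since $(\xi,w,v,y)$ is a linear coordinate system, the constraints are independent. The bracket vanishes only at 0, so the objective is strictly convex. The minimizer is 0, with multipliers 1 for $y\le0$ and 0 for $v\le0$. Thus (A1), (A2) and (A3) hold, and $I_0$ is the set of all pairs $(i,\pm)$.

*Step 2: a principal submatrix of $R_J$.* Call *visible* the $2k+1$ indices belonging to $\xi_1$, to $z$ and to the constraints $y\le0$. Call the other $5m+1$ indices *hidden*. Let $p$ have the components $(a_1,a,b)$ at the visible indices and 0 at the hidden ones.

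In (5) we then have $y=b$, and $z$ is given by (7). Eliminate $w$ and $v$, and put $\zeta=(a_1,\alpha\mathbf 1^T(a+b))$. We obtain

$$p^TR_Jp=\max_\xi\big\{2\zeta^T\xi-\|\xi\|^2-\Phi_J(\xi)\big\}-\tfrac23b^T\Pi b-\eta\|b\|^2-\tfrac23a^T(\Pi+\eta I)b .$$

The maximum equals $\zeta^TG_J\zeta$. Therefore the visible principal submatrix of $R_J$ is

$$V_J=\begin{pmatrix}\varphi_1&\theta\alpha\mathbf 1^T&\theta\alpha\mathbf 1^T\\[2pt]\theta\alpha\mathbf 1&\frac{2\varphi_2}3\Pi&\frac{2\varphi_2-1}3\Pi-\frac\eta3I\\[2pt]\theta\alpha\mathbf 1&\frac{2\varphi_2-1}3\Pi-\frac\eta3I&\frac{2\varphi_2-2}3\Pi-\eta I\end{pmatrix}.$$

Its first column has norm $\varphi_1+4j|\theta|$. Since $0\le\varphi_2\le1$, every other column has norm at most $1+\alpha|\theta|+4\eta/3$. By Lemma 3,

$$|V_J|\ge(4j+1)(\tfrac12-\eta)\ \text{ if $J$ is balanced},\qquad|V_J|\le1+4j\eta\ \text{ otherwise}.\tag{8}$$

*Step 3: scaling the hidden indices.* Every $M_J$ is a principal submatrix of the rational matrix $M_{I_0}$. Let $c$ be a common denominator of its entries, and let the integer $L\ge1$ bound the absolute values of the entries of $cM_{I_0}$. By Cramer's rule, all entries of all $R_J$ have absolute value at most $cN!L^N$. Put $\lambda=cN!L^N/\eta$, an integer of polynomial length.

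Substitute for each hidden variable $\lambda$ times a new variable, and multiply each hidden constraint by $\lambda$. Let $Q$ be the resulting program. It retains the properties found in Step 1. The hidden rows and columns of $M_J$ are multiplied by $\lambda$, so those of $R_J$ are divided by $\lambda$. Hence $V_J$ is unchanged, and all other entries of $R_J$ are now at most $\eta$ in absolute value.

If $J$ is not balanced, (8) shows that the visible columns of $R_J$ have norm at most $1+(4j+5m+1)\eta\le1+1/N$. The hidden columns have norm at most $1/N$. Since $\emptyset$ and $I_0$ are never balanced, $\kappa(Q)\le1+1/N$. If no signed sum vanishes, then no $J$ is balanced, and $\operatorname{cond}Q\le1+1/N$.

If some signed sum vanishes, (8) gives $\operatorname{cond}Q\ge2j+1/2-1/N$. On the other hand

$$\sqrt{N/3}=\sqrt{4j^2+\frac{5m+2}3}\le2j+\frac{5m+2}{12j}\le2j+\frac7{36}.$$

Since $1/2-7/36-1/115>1/4$, the proof is complete. □

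The proof of Theorem 3 uses flows with gains, whose basic solutions have a well-known form [1, Chapter 15]. It also uses the following known fact, see [2].

**Lemma 4** *If $Z$ has full row rank, the solution of $Zx=b$ of least Euclidean norm is a convex combination of the basic solutions.*

*Proof* Let $x^*=Z^T(ZZ^T)^{-1}b$. For each nonsingular maximal square submatrix $Z_I$, let $x^I$ be the corresponding basic solution. By the matrix determinant lemma and the Cauchy–Binet formula,

$$(1+x_i^*)\det(ZZ^T)=\det\big((Z+be_i^T)Z^T\big)=\sum_I(1+x^I_i)(\det Z_I)^2 .$$

Since $\det(ZZ^T)=\sum_I(\det Z_I)^2$, the claim follows. □

*Proof of Theorem 3* Let $\Gamma$ be a digraph on $m$ vertices, without loops or repeated arcs, with two marked vertices called source and sink. It is NP-complete to decide whether a directed Hamiltonian path leads from the source to the sink [8]. Put $T=\lceil19/\varepsilon\rceil\lceil\log_2m\rceil$. Small instances can be solved directly, so we assume that $m$ is large in terms of $\varepsilon$. In particular $T+1\le m$.

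*Step 1: the network.* Let $\gamma=1+1/m$, so that $2\le\gamma^m<3$. Paths are simple, but may traverse arcs in either direction. The *gain* of a path or cycle is $\gamma^{i}$, where $i$ is the number of its forward arcs minus the number of its backward arcs.

A *cell* is a copy of $\Gamma$, entered at the source, followed by a path of $m-1$ new backward arcs starting at the sink. A path across a cell has gain 1 if it begins with a directed Hamiltonian path of $\Gamma$, and gain at most $1/\gamma$ otherwise.

Let $d$ be the largest integer with $\gamma^d\le2$, so that $1\le d\le m$. A *block* consists of $m$ cells in series, followed by a path of $d$ forward arcs. It has at most $2m^2$ vertices and $m^3$ arcs. If the Hamiltonian path exists, a block can be crossed with gain $\gamma^d\in(2/\gamma,2]$. Otherwise every crossing has gain at most 1.

Start from one block, of generation 0. For $r<T$, attach four blocks of generation $r+1$ by their entrances to the exit of each block of generation $r$. The *terminals* are the entrance of the first block and the exits of the blocks of generation $T$. The number $n$ of arcs of this network satisfies

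$$4^T\le n\le2m^3\,4^T.\tag{9}$$

Let $W$ have one row for each nonterminal vertex and one column for each arc. The column of an arc has the entry $-m$ at its tail and $m+1$ at its head, entries at terminals being omitted. Thus the value $x_e$ on an arc $e$ takes the amount $mx_e$ from its tail and delivers $(m+1)x_e$ to its head. An amount sent along a path is multiplied by the gain of the path. Define

$$H=I+m^{12}W^TW .$$

This is an integer matrix of size polynomial in $m$, and $H\succeq I$. Vertex degrees are $O(m)$, so $|H|=O(m^{15})$.

*Step 2: if the Hamiltonian path exists, then $\beta(H)\ge2^T/(108m^3)$.* Choose the same crossing of gain $\gamma^d$ in every block, and let $F$ be the union of their arcs. This is a rooted tree whose root and leaves are the terminals. All leaves have the same depth $\ell\le2m^3$.

Let $F_i$ be the set of arcs between depths $i-1$ and $i$, let $\nu_i$ be their number, and let $\pi_i$ be the gain from the root to depth $i-1$. In generation $r$ we have $\nu_i=4^r$ and $\gamma^{dr}\le\pi_i\le3\cdot2^r$. Since $\gamma^{dr}\ge2^r\gamma^{-r}\ge2^r/3$,

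$$\tfrac13\sqrt{\nu_i}\le\pi_i\le3\sqrt{\nu_i}.\tag{10}$$

Put $\sigma_i=m$ if the arcs of $F_i$ point away from the root, and $\sigma_i=-(m+1)$ otherwise. Note that $\sigma_1=\sigma_\ell=m$. Let $\psi$ equal $\pi_i/(\sigma_i\nu_i)$ on $F_i$ and 0 outside $F$. This flow splits evenly at every branching and is conserved, so $W\psi=0$. By (10),

$$\psi^TH\psi=\|\psi\|^2\le9\ell/m^2 .$$

Give the index 1 to the arc of $F$ at the root, so that $\psi_1=1/m$. Let $x=H_{FF}^{-1}e_1$, extended by zero. The Cauchy–Schwarz inequality gives $\psi_1^2\le x_1\,\psi^TH\psi$, whence $x_1\ge1/(9\ell)$. Also $x^THx=x_1\le1$, so $\|Wx\|\le m^{-6}$.

Put $t_i=(\sigma_i/\pi_i)\sum_{e\in F_i}x_e$. For $1\le i<\ell$, the components of $Wx$ at the $\nu_i$ vertices of depth $i$ add up to $\pi_{i+1}(t_i-t_{i+1})$. Since $\nu_i\le\nu_{i+1}$, (10) yields $|t_i-t_{i+1}|\le3m^{-6}$. For large $m$ it follows that

$$t_\ell\ge\frac m{9\ell}-3\ell m^{-6}\ge\frac1{18m^2}-\frac6{m^3}\ge\frac1{36m^2}.$$

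Hence $|x|\ge\pi_\ell t_\ell/m\ge2^T/(108m^3)$, as claimed.

*Step 3: if no Hamiltonian path exists, then $\beta(H)=O(m^6)$.* Let $F$ be any set of arcs. Let $x$ be the column of $H_{FF}^{-1}$ belonging to an arc $e\in F$, extended by zero. Then $\|x\|\le1$, and $x$ minimizes $\frac12x^THx-x_e$ among the vectors supported in $F$.

Call *spine* the block containing $e$ together with its ancestors. It has at most $m^4$ arcs, so it contributes at most $m^2$ to $|x|$. The rest of the network consists of at most $m$ subnetworks, one for each nonterminal exit $v$ of a spine block, and each meets the spine only at its vertex $v$.

Fix such a vertex $v$, and let $S$ be the set of arcs of $F$ in its subnetwork. Let $t$ be the contribution of the spine to $(Wx)_v$, so that $|t|\le(m+1)m^2$. Then $x_S$ minimizes

$$\|x_S\|^2+m^{12}\|W_Sx_S+te_v\|^2,$$

where $W_S$ is restricted to the columns in $S$ and the rows of the subnetwork. Equivalently, $x_S$ is the first part of the least norm solution of

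$$W_Sx_S+m^{-6}z=-te_v .\tag{11}$$

We show that $|x_S|=O(m^2)|t|$. By Lemma 4 it suffices to do so for a basic solution of (11), and we may assume $t\ne0$.

The columns in the support of a basic solution are independent, and each has one or two nonzero entries. Suppose they meet $\nu$ rows. Then there are at most $\nu$ of them. They form a connected graph containing $v$, since any other component would give a linear dependence. Each of these rows except $v$ meets at least two of the columns, so there are at least $2\nu-1$ nonzero entries. Only two cases remain.

- One column has a single nonzero entry, and the support is a path from $v$ ending with that column.
- No column has a single nonzero entry, and the support is a possibly trivial path from $v$ followed by a cycle.

A path from $v$ in the subnetwork cannot return through a cut vertex. Hence it has at most $2m^3$ arcs, and it consists of complete crossings of blocks followed by a part of one block. Complete blocks and complete cells have gain at most 1, so every initial segment has gain at most 3. By conservation of flow, each arc of the path carries a value of modulus at most $3|t|/m$. The path thus contributes at most $6m^2|t|$.

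A cycle lies in one copy of $\Gamma$, so it has at most $m$ arcs. Its gain $\pi$ is a power of $\gamma$, and $\pi\ne1$ because its columns are independent. Thus $|1-\pi|\ge1/(m+1)$. If the amount $t'$ reaches the cycle, where $|t'|\le3|t|$, then the amount sent around it is $t'/(1-\pi)$. Partial gains along the cycle are less than 3, so it contributes at most $9(m+1)|t|$.

This proves $|x_S|=O(m^2)|t|=O(m^5)$. Summing over $v$ gives $|x|=O(m^6)$, with an absolute constant.

*Step 4: conclusion.* By (9) and the choice of $T$, we have $n^\varepsilon\ge m^{38}$. For large $m$ this gives $|H|\le n^\varepsilon$. If no Hamiltonian path exists, then

$$5|H|^2\beta(H)=O(m^{36}),\quad\text{hence}\quad5|H|^2\beta(H)\le n^\varepsilon.\tag{12}$$

If one exists, Step 2 and (9) give

$$\beta(H)\ge\frac{\sqrt n}{108\sqrt2\,m^{9/2}}\ge n^{1/2-\varepsilon}.\tag{13}$$

The theorem follows from (3). □

*Proof of Theorem 4* By Lemma 2, the eigenvalues of $R_J$ lie between the least eigenvalue of $R_{I_0}$ and the largest eigenvalue of $R_\emptyset$. With Lemma 1, this gives the formula for $\operatorname{cond}_2Q$.

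A symmetric matrix $R$ has equal operator norms for conjugate exponents. The Riesz–Thorin theorem therefore gives $\|R\|\le\|R\|_r\le|R|$. Hölder's inequality gives

$$\|R\|_r\le N^\delta\|R\|,\qquad|R|\le N^{1/2-\delta}\|R\|_r,$$

first for $r\le2$, and then for all $r$ by conjugation. By Lemma 1 these inequalities pass to the condition numbers. The algorithmic claim follows because the spectral norm of a rational matrix can be computed to any fixed relative accuracy in polynomial time.

For the programs of Theorem 2 we obtain $\operatorname{cond}_rQ\le1+1/N$ if no signed sum vanishes. Otherwise

$$\operatorname{cond}_rQ\ge N^{\delta-1/2}\operatorname{cond}Q>(1+1/N)N^\delta/\sqrt3 .$$

If $r\ne2$, then $N^\delta/\sqrt3>1$ except for instances with bounded $m$, which can be solved directly. □

*Proof of Corollary 1* Put $L_D=I-D+HD$. By transposition, $\chi(H)=\max_D|L_D^{-1}|$. The determinant and the adjugate of $L_D$ are affine in each diagonal entry of $D$. When these entries are 0 or 1, the determinant is a principal minor of $H$, hence positive. It follows that every $L_D^{-1}$ is a convex combination of the inverses for such $D$. With $F=\{i:D_{ii}=1\}$ and $J$ its complement, these inverses are

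$$\begin{pmatrix}H_{FF}^{-1}&0\\-H_{JF}H_{FF}^{-1}&I\end{pmatrix}.$$

Thus $\beta(H)\le\chi(H)\le2|H|\beta(H)$.

The elements of $\partial K(0)$ are the maps $(x,y)\mapsto(Hx+(I-D)y,\ x-Dy)$, with $D$ diagonal and $0\preceq D\preceq I$. The preimage of $(a,b)$ is $y=L_D^{-1}(a-Hb)$, $x=b+Dy$. Hence $\chi(H)\le\omega_0(Q_H)\le1+2|H|\chi(H)$. Both constants therefore lie between $\beta(H)$ and $5|H|^2\beta(H)$, and (12), (13) apply. □
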